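\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}

\title{A Short Proof of the Optimal Sharing Rule\\ for a Household in a Complete Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a household that finances two consumption streams and a common final wealth in a complete Brownian market. Mbodji, Nguyen-Huu and Pirvu showed that its value is the sum of three single agent values, taken at an explicit division of the initial endowment. We prove their theorem from one static maximization, without first solving the single agent problems, adding portfolios or differentiating value functions. The tools are those of the classical martingale method. We assume increasing, strictly concave $C^1$ utilities with vanishing marginal utility at infinity, and demands of finite cost and finite expected utility. These hypotheses are weaker than the original ones, and the argument also covers the case where one share is zero.
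\end{abstract}

\section{Introduction}

A couple living on its savings can keep a joint account. It can also open three accounts, one for the consumption of each member and one for the wealth to be left at the horizon. A sharing rule, in the spirit of Chiappori \cite{Chiappori}, says how much should be deposited in each. The question is whether some rule makes the second arrangement as good as the first.

Mbodji, Nguyen-Huu and Pirvu \cite{MNP} answer this question in a complete market, for the criterion
\begin{equation}\label{eq:problem}
\E\left[\int_0^T \big(B^1_tU_1(c^1_t)+B^2_tU_2(c^2_t)\big)\,dt+B^3_TU_3(X_T)\right].
\end{equation}
Here $c^1,c^2$ are consumption rates, $X_T$ is the final wealth, the $U_i$ are utility functions and the $B^i$ are discount factors. Let $\Hc_i(y)$ be the cost of what agent $i$ demands when a unit of money is worth $y$ units of utility. Under regularity and integrability conditions, their main result \cite[Proposition 4.3 and Theorem 4.4]{MNP} states that the shares $\Hc_i(y)$, with $y$ chosen to exhaust the endowment, are optimal and lose nothing against the joint account.

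This kind of separation has a long history. For one consumption stream it goes back to Karatzas, Lehoczky and Shreve \cite{KLS}, and a textbook treatment is in \cite[Sections 3.6--3.7]{KS}. It is used by Six \cite{Six} for distinct risk aversions, and in \cite{LN,LSZ,Hav} for constrained problems. The proofs known to us solve each subproblem and then connect the solutions. In \cite{MNP}, the connection is made by adding portfolios, differentiating the three value functions and equating the derivatives.

We observe that both stages can be skipped. Whatever is bought with a joint account or with three accounts lies in one and the same static budget set. The best element of that set can be bought in either way. The two arrangements therefore have the same value, and the shares are the prices of the three components of that element.

The ingredients are not ours. The budget set and the pointwise maximization are the martingale method of Pliska \cite{Pliska}, Karatzas, Lehoczky and Shreve \cite{KLS}, and Cox and Huang \cite{CH}. That one multiplier allocates a resource among independent activities, with no differentiability, is Everett's principle \cite{Everett}. Our contribution is the shorter deduction of the sharing rule. We use no lemma of \cite{MNP} and no theorem on utility maximization.

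The paper proceeds as follows. Section \ref{sec:market} presents the market and Section \ref{sec:household} the preferences. Section \ref{sec:solution} proves the theorem and compares the proof with earlier ones. Section \ref{sec:application} treats power utilities, and then an example in which marginal values are not equal at the optimum.

\section{The financial market and portfolio properties}
\label{sec:market}

\subsection{A complete financial market}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\F,\PP)$, with augmented filtration $(\F_t)_{0\le t\le T}$. All processes are progressively measurable. A bank account pays the rate $r$, and $d$ stocks have mean returns $b$ and invertible volatility matrix $\sigma$. The price of risk is $\theta:=\sigma^{-1}(b-r\mathbf 1)$, and $\int_0^T(|r_t|+|\theta_t|^2)\,dt<\infty$ a.s. Set
$$
D_t:=e^{-\int_0^t r_s\,ds},\qquad
Z_t:=e^{-\int_0^t\theta_s^\top dW_s-\frac12\int_0^t|\theta_s|^2ds},\qquad
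\Lambda_t:=D_tZ_t .
$$
In \cite{MNP}, $Z$ is a martingale and defines the risk neutral measure $\tilde\PP$. Then $\tilde\E[D_t\eta]=\E[\Lambda_t\eta]$ for every $\F_t$-measurable $\eta\ge0$, so all prices can be written under $\PP$.

Besides It\^o's formula, we use two facts from stochastic calculus \cite[Chapters IV and V]{RY}. First, a nonnegative local martingale started at a constant is a supermartingale. Second, if $R$ is integrable and $\F_T$-measurable, there is a process $\psi$ with $\int_0^T|\psi_t|^2dt<\infty$ a.s.\ and
\begin{equation}\label{eq:representation}
\E[R\,|\,\F_t]=\E[R]+\int_0^t\psi_s^\top dW_s,\qquad 0\le t\le T .
\end{equation}

\subsection{Admissible portfolios}

A \emph{strategy} $(\pi,c^1,c^2)$ consists of the amounts $\pi_t\in\R^d$ held in the stocks and of two nonnegative consumption rates. Writing $C:=c^1+c^2$, we require $\int_0^T(|\sigma_t^\top\pi_t|^2+C_t)\,dt<\infty$ a.s.\footnote{In \cite{MNP}, $\pi$ itself is square integrable in time, and completeness is assumed. The two classes agree if $\sigma$ and $\sigma^{-1}$ have bounded paths. With the class of \cite{MNP}, Lemma \ref{lem:market}(i) below is unchanged, and (ii) follows from the assumed completeness: replicate the discounted payoff $\int_0^TD_tC_t\,dt+D_T\xi^3$ by a $\tilde\PP$-martingale, and withdraw $C$ while holding the same stocks. Nothing else depends on the class.}
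As in \cite[(2.6)]{MNP}, the wealth generated from an endowment $a\ge0$ solves
\begin{equation}\label{eq:wealth}
dX_t=(r_tX_t-C_t)\,dt+\pi_t^\top\sigma_t(\theta_t\,dt+dW_t),\qquad X_0=a .
\end{equation}

\begin{definition}
The set $A(a)$ consists of the strategies for which $X\ge0$ on $[0,T]$ a.s. Its subsets $A_1(a)$, $A_2(a)$ and $A_3(a)$ consist of those of the form $(\pi,c^1,0)$, $(\pi,0,c^2)$ and $(\pi,0,0)$ respectively.
\end{definition}

A \emph{plan} $\xi=(\xi^1,\xi^2,\xi^3)$ is made of two nonnegative processes and a nonnegative $\F_T$-measurable random variable. A strategy in $A(a)$ \emph{delivers} the plan $(c^1,c^2,X_T)$. To treat the three components alike, we use the measures
$$
m_1=m_2:=dt\otimes\PP,\qquad m_3:=\delta_T\otimes\PP
$$
on $[0,T]\times\Omega$, where $\delta_T$ is the unit mass at $T$. The \emph{cost} of a plan is
$$
p(\xi):=\sum_{i=1}^3p_i(\xi^i),\qquad p_i(\xi^i):=\int\Lambda\,\xi^i\,dm_i .
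$$

\subsection{Supermartingale properties}

The next lemma is classical \cite{KLS,CH,KS}. It is all we need to know about the market, and we include its proof.

\begin{lemma}\label{lem:market}
Let $a\in[0,\infty)$.
\begin{itemize}
\item[(i)] A plan delivered by a strategy in $A(a)$ costs at most $a$.
\item[(ii)] A plan of cost $a$ is delivered by some strategy in $A(a)$.
\end{itemize}
\end{lemma}

\begin{proof}
The process $\Lambda$ is continuous and positive, with $d\Lambda=-\Lambda(r\,dt+\theta^\top dW)$. By the product rule, applied with $\Lambda$ in one direction and $1/\Lambda$ in the other, \eqref{eq:wealth} is equivalent to
\begin{equation}\label{eq:deflated}
\Lambda_tX_t+\int_0^t\Lambda_sC_s\,ds
=a+\int_0^t\Lambda_s(\sigma_s^\top\pi_s-X_s\theta_s)^\top dW_s .
\end{equation}
If $X\ge0$, this is a nonnegative local martingale. Its mean at $T$ is then at most $a$, which is (i).

For (ii), let $C:=\xi^1+\xi^2$ and $R:=\int_0^T\Lambda_sC_s\,ds+\Lambda_T\xi^3$, so that $\E[R]=a$. Take $\psi$ from \eqref{eq:representation}, and define a continuous process $X$ and a portfolio $\pi$ by
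$$
\Lambda_tX_t:=\E[R\,|\,\F_t]-\int_0^t\Lambda_sC_s\,ds,\qquad
\sigma^\top\pi:=\psi/\Lambda+X\theta .
$$
The paths of $X$ and $1/\Lambda$ are bounded, so $(\pi,\xi^1,\xi^2)$ is a strategy. Equation \eqref{eq:deflated} holds and $X_T=\xi^3$. Finally $X\ge0$, because $R\ge\int_0^t\Lambda_sC_s\,ds$.
\end{proof}

\section{The household problem}
\label{sec:household}

\subsection{Preferences and demands}

\begin{assumption}\label{ass:utility}
For $i=1,2,3$, the function $U_i:(0,\infty)\to\R$ is $C^1$, strictly increasing and strictly concave, with $U_i'(\infty)=0$. We set $U_i(0):=U_i(0+)\ge-\infty$.
\end{assumption}

For $z>0$, let $I_i(z):=(U_i')^{-1}(z)$ if $z<U_i'(0+)$, and $I_i(z):=0$ otherwise. The function $I_i$ is continuous and decreases from $\infty$ to $0$, strictly as long as it is positive. The function $c\mapsto U_i(c)-zc$ increases strictly up to $I_i(z)$ and decreases strictly afterwards. Hence
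\begin{equation}\label{eq:tangent}
U_i(c)\le U_i(I_i(z))+z\,(c-I_i(z)),\qquad c\ge0,\ z>0 .
\end{equation}

The discount factors are $B^i_t:=\exp(-\int_0^t\beta^i_s\,ds)$, for bounded processes $\beta^i$. Put $\zeta^i:=\Lambda/B^i$. For $y>0$, the \emph{demand} of agent $i$ is $I_i(y\zeta^i)$, taken at time $T$ when $i=3$. Its cost and the total cost are
$$
\Hc_i(y):=p_i\big(I_i(y\zeta^i)\big),\qquad \Hc:=\Hc_1+\Hc_2+\Hc_3 .
$$
The $\Hc_i$ are the functions \cite[(3.3)--(3.4)]{MNP} at the initial date.

\begin{assumption}\label{ass:finite}
For $i=1,2,3$ and all $y>0$,
$$
\Hc_i(y)<\infty\qquad\text{and}\qquad\int B^i\,\big|U_i(I_i(y\zeta^i))\big|\,dm_i<\infty .
$$
\end{assumption}

Both assumptions are in force from now on. They are contained in Assumptions 3.1, 3.2 and 3.4 of \cite{MNP}, from which we have removed the conditions on $U_i''$ and on differentiation under the expectation. The following lemma serves only to define the rule.

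\begin{lemma}\label{lem:Y}
For each $x>0$, the equation $\Hc(y)=x$ has a unique solution $y=\Y(x)$ in $(0,\infty)$.
\end{lemma}

\begin{proof}
For $y\ge y_0>0$, the integrand $\Lambda I_i(y\zeta^i)$ is dominated by its value at $y_0$. So $\Hc$ is continuous and $\Hc(\infty)=0$. Monotone convergence gives $\Hc(0+)=\infty$, and a solution exists. If $\Hc(y)=\Hc(y')$ with $y<y'$, then $I_i(y\zeta^i)=I_i(y'\zeta^i)$ $m_i$-a.e.\ for each $i$. Both sides must then vanish, so $\Hc(y)=0\ne x$.
\end{proof}

\subsection{Value functions}

The utility of a plan is
$$
u(\xi):=\sum_{i=1}^3u_i(\xi^i),\qquad u_i(\xi^i):=\int B^iU_i(\xi^i)\,dm_i ,
$$
so that \eqref{eq:problem} equals $u(c^1,c^2,X_T)$. The values of the household and of the three subproblems are
\begin{gather*}
V(x):=\sup_{A(x)}u(c^1,c^2,X_T),\\
V_i(a):=\sup_{A_i(a)}u_i(c^i)\quad(i=1,2),\qquad
V_3(a):=\sup_{A_3(a)}u_3(X_T).
\end{gather*}
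Inequality \eqref{eq:pointwise} below shows that $B^iU_i(\xi^i)$ has an integrable positive part whenever $\xi^i$ has finite cost. All these criteria are therefore well defined in $[-\infty,\infty)$. Keeping only strategies with a finite criterion, as \cite{MNP} does, changes no supremum (with $\sup\emptyset=-\infty$).

\section{Solution to the problem}
\label{sec:solution}

Fix $x>0$, and set
\begin{equation}\label{eq:rule}
y:=\Y(x),\qquad \hat\xi^i:=I_i(y\zeta^i),\qquad x_i:=p_i(\hat\xi^i)=\Hc_i(\Y(x)) .
\end{equation}
Then $x_1+x_2+x_3=x$, and each $u_i(\hat\xi^i)$ is finite.

\subsection{Solving the static problem}

\begin{proposition}\label{prop:static}
Every plan $\xi$ of cost at most $x$ satisfies $u(\xi)\le u(\hat\xi)$.
\end{proposition}

\begin{proof}
Take $z=y\zeta^i$ in \eqref{eq:tangent} and multiply by $B^i$:
\begin{equation}\label{eq:pointwise}
B^iU_i(\xi^i)\le B^iU_i(\hat\xi^i)+y\Lambda(\xi^i-\hat\xi^i).
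\end{equation}
The right-hand side is $m_i$-integrable, so
\begin{equation}\label{eq:integrated}
u_i(\xi^i)\le u_i(\hat\xi^i)+y\big(p_i(\xi^i)-x_i\big).
\end{equation}
Summing over $i$ gives $u(\xi)\le u(\hat\xi)+y(p(\xi)-x)\le u(\hat\xi)$.
\end{proof}

\subsection{The optimal sharing rule}

A \emph{split} of $x$ is a vector $\mathbf a=(a_1,a_2,a_3)\in[0,\infty)^3$ with sum $x$.

\begin{theorem}\label{thm:main}
In the market of Section \ref{sec:market}, let Assumptions \ref{ass:utility} and \ref{ass:finite} hold. For $x>0$ and $x_i=\Hc_i(\Y(x))$,
\begin{equation}\label{eq:main}
V(x)=V_1(x_1)+V_2(x_2)+V_3(x_3)=\max_{\mathbf a\text{ split of }x}\ \sum_{i=1}^3V_i(a_i).
\end{equation}
\end{theorem}

\begin{proof}
Call a plan \emph{joint} if a strategy in $A(x)$ delivers it. Given a split $\mathbf a$, call a plan \emph{$\mathbf a$-separate} if, for each $i$, a strategy in $A_i(a_i)$ delivers its $i$-th component. Then
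$$
V(x)=\sup_{\xi\text{ joint}}u(\xi),\qquad
\sum_{i=1}^3V_i(a_i)=\sup_{\xi\ \mathbf a\text{-separate}}u(\xi).
$$
The second equality holds because the components are chosen independently. No term on its left is $+\infty$, by Lemma \ref{lem:market}(i) and \eqref{eq:integrated}.

By Lemma \ref{lem:market}(i), plans of either kind cost at most $x$. By Proposition \ref{prop:static}, both suprema are thus at most $u(\hat\xi)$.

By Lemma \ref{lem:market}(ii), $\hat\xi$ is joint. The same statement, applied to $(\hat\xi^1,0,0)$, $(0,\hat\xi^2,0)$ and $(0,0,\hat\xi^3)$, shows that $\hat\xi$ is $(x_1,x_2,x_3)$-separate. So the first supremum equals $u(\hat\xi)$, and so does the second for this split.
\end{proof}

This proves Proposition 4.3 and Theorem 4.4 of \cite{MNP}. The former also allows $x=0$. In that case Lemma \ref{lem:market} leaves only the zero plan, and $V(0)=\sum_iV_i(0)$.

The solutions of the subproblems now come as a consequence, and so does uniqueness of the rule.

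\begin{corollary}\label{cor:unique}
In the setting of Theorem \ref{thm:main}, $V_i(x_i)=u_i(\hat\xi^i)$ for each $i$, and $(x_1,x_2,x_3)$ is the only maximizer in \eqref{eq:main}.
\end{corollary}

\begin{proof}
We have seen that $V_i(x_i)\ge u_i(\hat\xi^i)$ and that the sums over $i$ agree. This gives the first claim.

Let $\mathbf a$ be a maximizer, and choose $\mathbf a$-separate plans $\xi_n$ with $u(\xi_n)\to u(\hat\xi)$. The three nonnegative gaps in \eqref{eq:pointwise} have total integral at most $u(\hat\xi)-u(\xi_n)$. Along a subsequence, they therefore tend to zero a.e. The strict monotonicity noted before \eqref{eq:tangent} then forces $\xi^i_n\to\hat\xi^i$ $m_i$-a.e. Fatou's lemma gives $x_i\le\liminf_np_i(\xi_n^i)\le a_i$. Since both splits have sum $x$, they coincide.
\end{proof}

\subsection{Delineation against earlier proofs}

The proof in \cite{MNP} starts from the same market facts and from \eqref{eq:tangent}. It then needs the following steps, none of which occurs in the proof of Theorem \ref{thm:main}:
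\begin{enumerate}
\item inverting each $\Hc_i$, and solving each subproblem at every endowment;
\item decomposing a household strategy, and adding individual portfolios;
\item finding a best split through continuity of the $V_i$;
\item differentiating under the expectation to obtain $V_i'=\Hc_i^{-1}$;
\item identifying the best split from $V_1'=V_2'=V_3'$.
\end{enumerate}

The shortest alternative we know adapts the textbook treatment \cite[Sections 3.6--3.7]{KS}. One solves the household problem and each subproblem by the martingale method, and then compares the four solutions, which share a multiplier at the split \eqref{eq:rule}. That route already dispenses with first order conditions in the shares, so our gain over it is smaller. We keep only its first verification, which is Proposition \ref{prop:static}. The solution of the subproblems, their individual multipliers and the comparison are replaced by the remark that two subsets of the budget set contain its maximizer. In particular, a zero share needs no separate treatment.

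The proof does not use the number of consumption streams, and it uses only the positivity of the $B^i$. It thus applies to any finite number of consumers and to positive Pareto weights, provided that Assumptions \ref{ass:utility} and \ref{ass:finite} hold for the weighted problem.

\section{Application}
\label{sec:application}

\subsection{CRRA utilities}

Let $U_i(c)=c^{\gamma_i}/\gamma_i$, with $\gamma_i<1$ and $\gamma_i\neq0$. Then
$$
\Hc_i(y)=k_i\,y^{1/(\gamma_i-1)},\qquad k_i:=\int\Lambda\,(\zeta^i)^{1/(\gamma_i-1)}\,dm_i .
$$
Since $B^iU_i(I_i(y\zeta^i))=y\Lambda I_i(y\zeta^i)/\gamma_i$, Assumption \ref{ass:finite} holds exactly when the three $k_i$ are finite. In that case the optimal shares are $x_i=k_iy^{1/(\gamma_i-1)}$, where $y$ makes their sum equal to $x$.

\subsection{A member with a zero share}

Take $T=d=\sigma=1$ and $r=b=0$, so that $\Lambda\equiv1$. Let $\beta^1=1$, $\beta^2=\beta^3=0$ and
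$$
U_1(c)=1-e^{-c},\qquad U_2(c)=U_3(c)=2\sqrt c .
$$
These preferences are allowed in \cite{MNP}, and our assumptions hold. We find
$$
\Hc_1(y)=\int_0^1(-\log y-t)^+\,dt,\qquad \Hc_2(y)=\Hc_3(y)=y^{-2}.
$$
The function $\Hc_1$ vanishes on $[1,\infty)$, so it is not invertible. For $0<x<2$ we have $\Y(x)=\sqrt{2/x}>1$, and Theorem \ref{thm:main} and Corollary \ref{cor:unique} give
$$
(x_1,x_2,x_3)=\Big(0,\frac x2,\frac x2\Big),\qquad V(x)=2\sqrt{2x}.
$$
Corollary \ref{cor:unique} also gives $V_2(a)=V_3(a)=2\sqrt a$ for all $a>0$, whence $V_2'(x_2)=V_3'(x_3)=\sqrt{2/x}>1$. On the other hand $V_1(0)=0$, and $V_1(a)\le a$ because $B^1U_1(c)\le c$. The first member's marginal value at the optimum is thus at most $1$.

So the equality of marginal values invoked in \cite{MNP} fails for this household. The sharing rule stated there is nevertheless correct, by Theorem \ref{thm:main}.

\end{document}
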